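# Sharp Whole-Domain Complexity of Integrated Cauchy Trial Spaces for Thin Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Li and Xia proved that $O(L)$ integrated Cauchy atoms approximate an analytic layer of thickness $\delta$, with its scaled gradient and curvature, to accuracy $e^{-L}$. Their estimate holds on a patch of width $O(\delta)$. We determine the cost on the whole domain.

For profiles whose derivative decays exponentially in sectors, $O(L\log\min\{L,1/\delta\})$ atoms control any fixed number of scaled derivatives. If the derivative is an analytic function of $e^{-\lambda t}$, the thickness-uniform cost is $O(L)$ exactly when that function is rational. For a class of branched profiles that includes the algebraic ones, the minimal number of atoms is
$$(\pi^{-2}+o(1))\,L\log\min\{L,1/\delta\}.$$
The lower bounds hold in every dimension, for function values alone, and with unrestricted atom parameters. Among nondegenerate viscous shocks with polynomial flux, only the Burgers shock keeps the geometric rate.

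## 1 Introduction

When the diffusion coefficient $\varepsilon$ is small, solutions of convection–diffusion equations change by an amount of order one across thin layers. A flat layer with unit normal $\boldsymbol n$, location $s$ and thickness $\delta$ is modelled by
$$u_\delta(\boldsymbol x)=U\Big(\frac{\boldsymbol n\cdot\boldsymbol x-s}{\delta}\Big).\tag{1}$$

Guo, Li and Xia [1] approximate such layers by sums of arctangent and logarithmic ridge functions, called integrated Cauchy atoms. For analytic $U$, their Theorems 1 and 2 give an $M$-atom function $g$ with
$$\sum_{j=0}^2\delta^j\|D^j(u_\delta-g)\|_{L^\infty(D_\delta)}\le C\sigma^{-M},\qquad\sigma>1.\tag{2}$$
On the patch $D_\delta$, the stretched coordinate stays in a fixed compact interval. The patch therefore shrinks with $\delta$. The atoms have algebraic or logarithmic tails, and (2) does not control them on the rest of the domain.

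Whole-domain upper bounds for boundary layers are known for other activations. Opschoor, Schwab and Xenophontos [2] reach accuracy $e^{-L}$ for one-dimensional reaction–diffusion problems with ReLU networks of size $O(L^2)$. For constant coefficients they use tanh networks of size $O(L)$. Recent developments appear in [3,4].

The closest results come from rational approximation. The function $e^{-t}$ is geometrically approximable on the half-line [5], and Gonchar and Rakhmanov [6] found the exact rate. Their work also gives exact rates for functions with a fixed finite set of branch points. Converse theorems on the half-line are known for approximation by reciprocals of polynomials [7]. For the Fermi–Dirac profile, the approximations in [8,9] use $O(L\log(1/\delta))$ poles. The branched profiles considered below have infinitely many branch points, and the number that matter grows with the accuracy.

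The main analytical result of this paper concerns the least number $N_k(\eta,\delta)$ of atoms that approximate $u_\delta$ and $k$ scaled derivatives within $\eta$ on a fixed domain. For the branched profiles of Theorem 3,
$$N_k(\eta,\delta)=\Big(\frac1{\pi^2}+o(1)\Big)\log\frac1\eta\;\log\min\Big\{\log\frac1\eta,\frac1\delta\Big\}\tag{3}$$
as $\eta,\delta\to0$, with no relation imposed between them. In particular, the best thickness-uniform error with $M$ atoms is $\exp(-(\pi^2+o(1))M/\log M)$.

The contributions are the following.

- **A whole-domain derivative-stable estimate.** Theorem 1 removes the restriction to a patch. Its leading constant is optimal for the class of profiles considered.
- **A criterion for the geometric rate.** For profiles with an expansion in powers of $e^{-\lambda t}$, Theorem 2 decides when the rate in (2) holds on the whole domain.
- **A universal constant.** Theorem 3 gives (3) for each individual profile in a class defined by linear differential equations.
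- **Consequences for convection–diffusion layers.** Corollaries 1 and 2 treat viscous shocks and a linear turning-point problem.

Theorem 1 uses classical interpolation with geometrically spaced poles [10–12]. The principal new results are Theorems 2 and 3, which to my knowledge have no counterpart in the literature. Their proofs borrow several ideas: Newman's logarithmic averaging [11], differences in place of derivatives [13], Gonchar's single-valuedness argument [14], the Osgood–Steinmetz Wronskian [15,16], the length–area method, and Parfenov's estimate for products of singular values [17].

Section 2 proves the results in the stretched coordinate and then transfers them to physical space. Section 3 discusses their limitations.

## 2 Whole-Domain Integrated Cauchy Approximation

### 2.1 Layer profiles and trial classes

An atom is a function
$$\alpha_1\arctan\frac{\boldsymbol n'\cdot\boldsymbol x-s'}{\rho}+\frac{\alpha_2}2\log\big((\boldsymbol n'\cdot\boldsymbol x-s')^2+\rho^2\big),\qquad\|\boldsymbol n'\|=1,\quad\rho>0.$$
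The class $\mathcal V_M$ consists of a constant plus at most $M$ atoms, with arbitrary real parameters. In one variable, a real function $G$ belongs to $\mathcal V_M$ exactly when
$$G'(t)=2\operatorname{Re}\sum_{m=1}^M\frac{c_m}{t-\zeta_m},\qquad\operatorname{Im}\zeta_m>0.\tag{4}$$
The real and imaginary parts of $\zeta_m$ are the location and width of the atom.

Throughout, $U$ is real on $\mathbb R$ and $f=U'$. A whole-domain estimate requires information about $U$ outside the patch. For $0<\theta<\pi/2$, we call $U$ **$\theta$-admissible** if there are $a,b,K_0>0$ and $A\ge0$ such that $f$ is holomorphic near
$$\Sigma=\{t:|\operatorname{Im}t|\le\max(a,(|\operatorname{Re}t|-A)\tan\theta)\}$$
and $|f(t)|\le K_0e^{-b|t|}$ on $\Sigma$. We call $U$ **branched** if $f$ continues analytically from the real axis, along two paths with the same endpoint, to different germs.

For $L,T\ge3$, let $M_k(L,T)$ be the least $M$ for which some $G\in\mathcal V_M$ satisfies
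$$\sum_{j=0}^k\|U^{(j)}-G^{(j)}\|_{L^\infty(-T,T)}\le e^{-L}.$$
This number is nondecreasing in $k$, $L$ and $T$. Put
$$\Lambda=\log\min\{L,T\}.$$
Positive constants $c,C$ may depend on $U$, $k$ and fixed auxiliary parameters, but not on $L,T,M$. The symbol $o(1)$ refers to $\Lambda\to\infty$.

### 2.2 Derivative-stable approximation on long intervals

Let $U$ be $\theta$-admissible, and let $\gamma$ be the upper boundary of $\Sigma$, oriented from left to right. For a sufficiently large fixed $C_*\ge8$, set
$$S=C_*\min\{L,T\},\qquad\gamma_S=\gamma\cap\{|\zeta|\le S\},\qquad\Pi=\{\operatorname{Im}t>a/2\}.$$
On the Hardy space $H^2(\Pi)$, consider the Hankel form
$$\mathfrak h(g,h)=\int_{\gamma_S}(\zeta+i)^3f(\zeta)g(\zeta)h(\zeta)\,d\zeta.$$
For a finite Blaschke product $B$ of $\Pi$, put
$$e(B)=\sup_{\|g\|,\|h\|\le1}|\mathfrak h(Bg,h)|.$$
Point evaluations on $\gamma$ are uniformly bounded on $H^2(\Pi)$. Hence $e(B)\le C\max_{\gamma_S}|B|$.

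**Lemma 1 (From Blaschke products to atoms).** *If $B$ has degree $n$, there is a function $G$ with at most $n+CL$ atoms such that*
$$\|U-G\|_{C^k[-T,T]}\le C\big(e(B)+e^{-L}\big).$$
*If the zeros of $B$ are imaginary, all atoms can be located at $0$.*

*Proof.* By Cauchy's formula, $f=2\operatorname{Re}f_+$ on $\mathbb R$, where
$$f_+(x)=\frac1{2\pi i}\int_\gamma\frac{f(\zeta)}{x-\zeta}\,d\zeta.$$
On a part $\gamma'$ of $\gamma$, multiply the integrand by $1-\omega(x)/\omega(\zeta)$, with $\omega$ rational and bounded at infinity. The resulting integral is rational in $x$, vanishes at infinity, and has its poles among those of $\omega$. The error made is
$$\frac{\omega(x)}{2\pi i}\int_{\gamma'}\frac{f(\zeta)}{\omega(\zeta)(x-\zeta)}\,d\zeta.\tag{5}$$
We estimate it for $|\operatorname{Im}x|\le a/4$, where $|B(x)|\ge1$.

On $\gamma_S$, take $\omega(x)=B(x)^{-1}(x-ia)^{-2}$. The integral in (5) equals
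$$\mathfrak h\Big(B\,\frac{(\zeta-ia)^2}{(\zeta+i)^3},\frac1{x-\zeta}\Big).$$
Thus (5) is at most $Ce(B)(1+|x|)^{-2}$ in modulus.

If $T\ge L$, use the same $\omega$ on $\gamma\setminus\gamma_S$. The decay of $f$ gives the bound $Ce^{-L}(1+|x|)^{-2}$.

If $T<L$, use $\omega(x)=(x/(x-iS))^m$ on $\gamma\setminus\gamma_S$, with $m=\lceil8L\rceil$. For $|x|\le S/4$ and $|\zeta|\ge S$, we have $|\omega(x)/\omega(\zeta)|\le(2/3)^m\le e^{-3L}$. This gives the same bound for $|x|\le2T$.

We have approximated $f_+$ by a rational function with at most $n+CL$ poles, all in $\Pi$. Cauchy's estimates control the derivatives of the error on $[-T,T]$. The factor $(1+|x|)^{-2}$ controls its primitive. Finally, split multiple poles vertically by divided differences, with arbitrarily small error, and use (4) with $G(0)=U(0)$. ∎

**Lemma 2 (Geometrically spaced zeros).** *For every $\ell\ge0$, there is a Blaschke product with imaginary zeros such that*
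$$\max_{\gamma_S}|B|\le e^{-\ell},\qquad\deg B\le(\ell+C)\Big(\frac\Lambda{\pi\theta}+C\Big).$$

*Proof.* For $\zeta\in\gamma_S$, write
$$z=\zeta-ia/2,\qquad u=\log|z|,\qquad\varphi=\min\{\theta,\arcsin(\operatorname{Im}z/|z|)\}.$$
Then $-C\le u\le\log S+C$, $\varphi\ge c$, and $\varphi\ge\theta-Ce^{-u}$. A zero at $z=ie^v$ contributes at least $k_\varphi(u-v)$ to $-\log|B(\zeta)|$, where
$$k_\varphi(w)=\frac12\log\frac{\cosh w+\sin\varphi}{\cosh w-\sin\varphi}.$$
This function decreases in $|w|$ and is uniformly comparable to $e^{-|w|}$. Differentiating in $\varphi$ and substituting $\sinh w$ gives $\int_{\mathbb R}k_\varphi=\pi\varphi$.

Let $\ell'=\ell+C_1$ and $h=\pi\theta/\ell'$. For large fixed $C_1$,
$$\sum_{j\in\mathbb Z}k_\varphi(u-jh)\ge\frac{\pi\varphi}h-k_\varphi(0)\ge\ell-C\ell'e^{-u}.$$
Place zeros at those $v=jh$ that lie in $[0,\log S]$. The omitted terms total at most $C\ell'(e^{-u}+e^u/S)$. Both losses are recovered by $O(\ell')$ further zeros at each of $v=0$ and $v=\log S$. ∎

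**Theorem 1 (Derivative-stable approximation on every interval).** *If $U$ is $\theta$-admissible, then for every $k\ge0$,*
$$M_k(L,T)\le\frac{L\Lambda}{\pi\theta}+CL.$$
*Atoms located at $0$ suffice. For fixed $\theta,a,A,b,K_0$, the supremum of $M_k(L,T)$ over all admissible profiles is $(1+o(1))L\Lambda/(\pi\theta)$.*

*Proof.* For the upper bound, apply Lemmas 1 and 2 with $L$ increased by a constant and $\ell=L$. Their constants depend only on $k$ and the admissibility data.

For the lower bound, write $t=(a/\sin\theta)\sinh w$. The image of the strip $|\operatorname{Im}w|\le\theta$ contains $\Sigma$. For small fixed $c$ and large fixed $b'$, the profile
$$U(t)=c\,\beta^{-1}e^{-\beta\theta}\cos(\beta w)\,e^{-b'\cosh w}$$
is admissible with the prescribed data for every $\beta\ge1$.

Choose $\beta=(L/\theta)(1-C_1/\Lambda)$ with $C_1$ large. On $|t|\le e^\Lambda/\Lambda$, the factor multiplying the cosine exceeds $e^{-L}$. Any approximant $G$ therefore changes sign at least $(2-o(1))\beta\Lambda/\pi$ times. By (4), $G'$ has fewer than $2M$ real zeros. Rolle's theorem gives $M\ge(1-o(1))L\Lambda/(\pi\theta)$. ∎

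### 2.3 A criterion for the geometric rate

We first pass from approximation of values to rational approximation of $f$.

**Lemma 3 (Values control derivatives).** *Let $U$ be admissible, $T\le L$ and $M\le L^2$. Suppose $G\in\mathcal V_M$ and $|U-G|\le e^{-L}$ on $[-T,T]$. Then $r=G'$ satisfies*
$$\|f-r\|_{L^1(-T,T)}\le L^Ce^{-L}.$$
*For each fixed $J$, we also have $|f^{(j)}-r^{(j)}|\le L^Ce^{-L}$ for $0\le j\le J$, outside a subset of $[-T,T]$ of measure at most $1$.*

*Proof.* The function $U$ is bounded and holomorphic in a fixed strip. Truncating its Chebyshev series gives a real polynomial $P$ of degree $O(L^2)$ with $\|U-P\|_{C^{J+1}[-T,T]}\le e^{-L}$.

Put $g=G-P$. The functions $g',\dots,g^{(J+1)}$ are rational of degree $O(L^2)$. So for $j\le J$, the function $g^{(j)}$ has $O(L^2)$ intervals of monotonicity, and
$$\int_{[-T,T]\cap\{|g^{(j)}|\le y\}}|g^{(j+1)}|\le CL^2y.$$
Taking $j=0$ and $y=2e^{-L}$ proves the first claim. The second follows by induction, using Chebyshev's inequality to discard measure $1/(J+1)$ at each step. ∎

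The next lemma shows that if $r$ has few zeros and poles near some scale, then a periodic target has a good Padé-type approximant.

**Lemma 4 (Approximation at one scale).** *Let $\phi(z)=\sum\phi_jz^j$ be holomorphic near the closed unit disc, and let $f(t)=\phi(e^{-t})$. Suppose $r$ has the form (4) and $\|f-r\|_{L^1(0,T')}\le e^{-L/2}$.*

*There are constants $c_0,R_0>0$, depending only on $\phi$, and a function $W\ge0$ with*
$$\int_0^\infty W(R)\,\frac{dR}R\le CM,\tag{6}$$
*such that the following holds for all but finitely many $R\in[R_0,T'/3]$. If integers $n\ge1$ and $K\ge4$ satisfy*
$$W(R)\le nR\le\frac{c_0L}{K+3},\tag{7}$$
*then there is a polynomial $Q$ of degree at most $n$, with coefficient $\ell^1$-norm $1$, such that the coefficients of $z^{4n},\dots,z^{Kn}$ in $Q\phi$ have modulus at most $e^{-nR}$.*

*Proof.* Put $r_1(t)=r(t+2\pi i)-r(t)$. Let $X$ be the multiset of the numbers $|p|$ and $|\operatorname{Re}p|$, where $p$ runs over the finite zeros and poles of $r$ and $r_1$. If $r=0$, take $X$ empty. Define
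$$V(R)=\sum_{x\in X}\log\frac{R+x}{|R-x|}.$$
Each term has integral at most $\pi^2/2$ against $dR/R$. The oscillations of $\log|r|$ and $\log|r_1|$ on $|t|=R$ are at most $V=V(R)$.

Each term is at least $2\min\{x/R,R/x\}$, and its mean over radii in $[R/3,3R]$ is at most a constant times this minimum. We can therefore choose $R_1\in[R/3,R/2]$ and $R_2\in[2R,3R]$ with $V(R_i)\le CV$ and $|r(R_i)|\le C$.

Let $\omega(t)=\prod(t-p)/R$, the product being over the poles of $r$ with $R/3\le|p|\le3R$. It has $O(V)$ factors. The maximum principle between the circles of radii $R_1$ and $R_2$ gives
$$|r\omega|\le Ce^{CV}\qquad(R/2\le|t|\le2R).$$
On the segments $I_\pm=\pm R+i[0,2\pi]$, we have $|t-p|\ge|R-|\operatorname{Re}p||$, so $|\omega|\ge e^{-V}$. In particular, $|r|\le Ce^{CV}$ on $I_-$.

The function $(f-r)\omega$ is holomorphic and bounded by $Ce^{CV}$ on $|t-R|\le R/2$. Its $L^1$-norm on the real diameter is at most $e^{CV-L/2}$. Apply the two-constants theorem to its primitive, and then Cauchy's estimate. For $R\ge8\pi$, this gives
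$$|f-r|\le Ce^{CV-c_0L}\quad\text{on }I_+.$$
Since $f$ is periodic, a bound of the same form holds for $r_1(R)$. It then holds for $r_1$ on the whole circle $|t|=R$.

Integrate $r(t)e^{jt}$ around the contour formed by $I_+$, $I_-$, the upper semicircle of radius $R$, and its translate by $2\pi i$. The two arcs combine into an integral of $r_1(t)e^{jt}$. Also $\int_{I_+}fe^{jt}\,dt=2\pi i\phi_j$. The residue theorem gives, for $j\ge0$,
$$\Big|\phi_j-\sum_pa_pe^{jp}\Big|\le CRe^{C_2V}\big(e^{jR-c_0L}+e^{-jR}\big).\tag{8}$$
Here $a_p$ is the residue of $r$ at an enclosed pole $p$. The sum has at most $m(R)$ terms, where $m(R)$ counts the poles with $R\le|p|\le R+2\pi$.

Set $W=C_2V+Rm(R)$. Then (6) holds. Under (7), we have $m(R)\le n$. For $3n\le j\le Kn$, the right side of (8) is at most $2CRe^{-2nR}$, which is at most $e^{-nR}$ for $R\ge R_0$. Take $Q$ to be the normalization of $\prod_p(1-e^pz)$. Convolution with its coefficients annihilates the exponential sum in (8), which proves the claim. ∎

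**Theorem 2 (Rigidity of the geometric rate).** *Let $U$ be $\theta$-admissible for some $\theta$. Suppose $U'(t)=\phi(e^{-\lambda t})$ for large $t$, where $\lambda>0$ and $\phi\not\equiv0$ is holomorphic at $0$. Let $k\ge0$.*

1. *If $\phi$ is rational, then $M_k(L,T)\le CL$ for all $T$, and $M_k(L,L)\ge cL$ for large $L$.*
2. *If $\phi$ is not rational, then $M_k(L,L)/L\to\infty$.*
3. *If $U$ is branched, then $cL\Lambda\le M_k(L,T)\le CL\Lambda$ for large $\Lambda$.*

*Proof.* *Upper bounds.* The upper bound in part 3 is Theorem 1.

In part 1, $\phi$ vanishes at $0$ and $\infty$. The poles of $f$ lie in finitely many vertical arithmetic progressions, and $|f|\le Ce^{-\lambda|\operatorname{Re}t|}$ at a fixed distance from them. Choose $Y=C_1L+O(1)$ so that the line $\operatorname{Im}t=Y$ keeps such a distance. Let $B$ vanish, with multiplicity, at the $O(L)$ poles with $0<\operatorname{Im}t<Y$, and $\lceil C_1L\rceil$ times at $iY$.

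Use (5) on all of $\gamma$, with $\omega=B^{-1}(x-ia)^{-2}$. The contour can be moved to $\operatorname{Im}\zeta=Y$. For large $C_1$, we have $|B|\le e^{-2L}$ on the part $|\operatorname{Re}\zeta|\le Y$. On the rest, the decay of $f$ makes the integral $O(e^{-L})$. The proof of Lemma 1 now gives $M_k\le CL$.

*Reduction for the lower bounds.* We may assume $k=0$, $T\le L$ and $M\le L^2$. After Lemma 3 and a fixed affine change of $t$, Lemma 4 applies with $T'=cT$.

*Part 1.* Fix $j\ge1$ with $\phi_j\ne0$. Suppose $(j+1)R\le c_0L$ and $W(R)\le R/2$. Then $m(R)=0$, and (8) gives $|\phi_j|\le CRe^{-R/2}$. This is false for large $R$. Hence $W\ge cL$ almost everywhere on an interval $[c'L,2c'L]$, and (6) gives $M\ge cL$.

*Part 2.* Suppose $M\le CL$ along a sequence $L=T\to\infty$. Take $K=9$ and $c_1=c_0/12$. Call a power of two $n$ *bad* if $W>c_1L/2$ almost everywhere on $[c_1L/(2n),c_1L/n]$. By (6), the number of bad $n$ is bounded independently of $L$. After passing to a diagonal subsequence, every sufficiently large fixed $n$ is eventually not bad.

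Fix such an $n$, apply Lemma 4, and let $L\to\infty$. Since $nR\ge c_1L/2$, compactness gives polynomials $Q_n\ne0$ and $P_n$ with
$$\deg Q_n\le n,\qquad\deg P_n<4n,\qquad Q_n\phi-P_n=O(z^{9n+1}).$$
The polynomial $Q_{2n}P_n-Q_nP_{2n}$ has degree less than $9n$ and vanishes to order greater than $9n$. It is therefore zero. So $P_n/Q_n$ is the same rational function for all large $n$. It agrees with $\phi$ to order $8n$ for each of them, and $\phi$ is rational.

*Part 3.* The function $\phi$ has two continuations $\phi^{[1]},\phi^{[2]}$, along fixed chains of discs, whose difference has no zero on some closed disc $D$. Suppose (7) holds with $R\ge K$. Let $P$ be the Taylor polynomial of $Q\phi$ of degree less than $4n$. Then
$$|Q\phi-P|\le C2^{-Kn}\qquad(|z|\le1/2).$$
Along both chains, $|Q\phi-P|\le C^n$. Repeated use of the three-circles theorem gives $|Q\phi^{[i]}-P|\le C^n2^{-cKn}$ on $D$, with $c,C$ independent of $K$. Subtracting gives a bound of the same form for $Q$. But the normalization of $Q$ implies $\max_D|Q|\ge C^{-n}$. For a large fixed $K$, this is a contradiction.

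Put $c_1=c_0/(K+3)$ and $n=\lfloor c_1L/R\rfloor$. We conclude that $W(R)>nR\ge c_1L/2$ for almost all $R\in[C,cT]$. By (6), $M\ge cL\Lambda$. ∎

**Remark 1.** Part 1 covers $U=\tanh$. It also gives $O(L)$ atoms for the outflow profile $e^{-t}$ on $[0,T]$, uniformly in $T$. Indeed, $e^L/(1+e^{t+L})$ approximates $e^{-t}$ and its derivatives within $O(e^{-L})$ for $t\ge0$; compare [2]. Geometric rational approximation of such functions is classical [5,7]. The new content of Theorem 2 is the converse.

### 2.4 The exact constant for branched profiles

We call $U$ **holonomic** if, for some $\lambda>0$, its derivative satisfies
$$\mathcal Df:=f^{(q)}+\sum_{j<q}p_j(e^{\lambda t})f^{(j)}=0,\tag{9}$$
where the $p_j$ are real rational functions that are finite at $0$ and $\infty$. By Fuchs' criterion, this finiteness means that all solutions have moderate growth at $z=0,\infty$ in the variable $z=e^{\lambda t}$ [19, Chapter 5]. In particular, (9) holds when $f$ is algebraic over $\mathbb R(e^{\lambda t})$.

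Rescale so that $\lambda=1$. Write $\tau$ for the variable in (9) and $\partial=d/d\tau$. Let $\mathcal K$ be the ring of real rational functions of $e^\tau$ that are finite at $0$ and $\infty$. It is closed under $\partial$.

The following is a form of the Osgood–Steinmetz construction [15,16].

**Lemma 5 (An auxiliary determinant).** *For every $\kappa>0$, there are integers $q\le\mu\le\nu\le(1+\kappa)\mu$, a finite set $Z\subset\mathbb C\setminus\{0\}$, and operators*
$$\mathcal N_{ij}=\binom{\nu+i}j\partial^{\nu-q+i-j}+\text{lower-order terms}\in\mathcal K[\partial],\qquad0\le i,j<\mu,$$
*with the following properties. Where $e^\tau\notin Z$, the coefficients of $\mathcal D$ and $\mathcal N_{ij}$ are holomorphic. If $r$ has a simple pole at such a point, then $\det(\mathcal N_{ij}\mathcal Dr)$ has a pole of order at most $\mu+\nu$ there.*

*Proof.* Let $\mathcal S$ be the local solution space of $\mathcal D$, and let $\mathcal S_l$ be the span of its $l$-fold products. The dimensions of the $\mathcal S_l$ are nondecreasing and grow at most polynomially. Choose $l\ge1$ so that $\mu=\dim\mathcal S_l$ and $\nu=\dim\mathcal S_{l+1}$ satisfy $\nu\le(1+\kappa)\mu$.

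The monic operator $\mathcal D_l$ with solution space $\mathcal S_l$ is the symmetric power of $\mathcal D$, and has coefficients in $\mathbb R(e^\tau)$ [19, Chapter 2]. By Fuchs' criterion they lie in $\mathcal K$. Let $Z$ consist of the poles, in the variable $e^\tau$, of the coefficients of $\mathcal D$, $\mathcal D_l$ and $\mathcal D_{l+1}$.

For $v\in\mathcal S_l$, expand by Leibniz' rule and eliminate high derivatives of $v$ using $\mathcal D_lv=0$. This gives
$$\partial^i\mathcal D_{l+1}(rv)=\sum_{j<\mu}(\mathcal M_{ij}r)\,\partial^jv,$$
where $\mathcal M_{ij}\in\mathcal K[\partial]$ has leading term $\binom{\nu+i}j\partial^{\nu+i-j}$. If $r\in\mathcal S$, the left side vanishes for every $v$, so $\mathcal M_{ij}r=0$. Division by the monic operator $\mathcal D$ gives $\mathcal M_{ij}=\mathcal N_{ij}\mathcal D$.

For a basis $v_1,\dots,v_\mu$ of $\mathcal S_l$, we obtain a quotient of Wronskians,
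$$\det(\mathcal M_{ij}r)=\frac{\operatorname{Wr}(\mathcal D_{l+1}(rv_1),\dots,\mathcal D_{l+1}(rv_\mu))}{\operatorname{Wr}(v_1,\dots,v_\mu)}.$$
At the pole of $r$, the denominator is nonzero. Choose the basis so that $v_2,\dots,v_\mu$ vanish there. Then only the first column of the numerator is singular, and its poles have order at most $1+\nu+(\mu-1)$. ∎

**Theorem 3 (Exact complexity).** *Let $U$ be holonomic, branched, and $\theta$-admissible for every $\theta<\pi/2$. Then, for every $k\ge0$,*
$$M_k(L,T)=\Big(\frac1{\pi^2}+o(1)\Big)L\Lambda\qquad(\Lambda\to\infty).$$

*Proof of the lower bound.* We may assume $k=0$, $T\le L$ and $M\le L\Lambda$. Let $r$ be the derivative of an approximant with $M$ atoms. Fix a small $\kappa>0$, apply Lemma 5, and put $\mathcal Z=\{\tau:e^\tau\in Z\}$.

We show that the determinant is small on the real axis and comparatively large somewhere on most circles. This forces its degree to be large.

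*Step 1: reduction to rational functions.* Choose a Taylor polynomial $E$ of $e^t$, of degree $O(L)$, with $|Ee^{-t}-1|\le e^{-2L}$ on $|t|\le2L$. Put
$$\tau(t)=t+\log(E(t)e^{-t}).$$
On $|t|\le L$, the function $\tau-t$ and any fixed number of its derivatives are $O(e^{-L})$. We have $e^\tau=E$ and $\partial=(E/E')\,d/dt$. Therefore
$$H=\mathcal Dr,\qquad\mathcal W=\det(\mathcal N_{ij}H)$$
are real rational functions of $t$. We claim that
$$\deg H\le C(M+L),\qquad\deg\mathcal W\le2M(\mu+\nu)+CL.\tag{10}$$

Call a point of the sphere *special* if it is critical for $E$ or is mapped by $E$ into $Z\cup\{0,\infty\}$. Elsewhere $\log E$ is a local coordinate, poles can only come from the at most $2M$ simple poles of $r$, and Lemma 5 applies. At a special point where $E$ has local degree $m$, the coefficients have poles of order $O(m)$, and each $\partial$ raises a pole order by at most $m$. The local degrees at the special points sum to $O(L)$. This proves (10).

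*Step 2: choice of radii.* We measure sets of radii with $dR/R$. Consider those $R\in[T^\kappa,T^{1-\kappa}]$ that satisfy the following three conditions. Note that $R=o(L)$.

- (a) The circle $|t|=R$ has distance at least $\sigma$ from $\mathcal Z$. There are $O(1)$ points of $\mathcal Z$ with modulus in any unit interval. So a small fixed $\sigma>0$ excludes measure at most $\kappa\Lambda$.
- (b) The pointwise estimates of Lemma 3 hold at $\pm R$, with $J=\mu+\nu$. This excludes measure $o(1)$.
- (c) With $p$ running over the finite zeros and poles of $H$,
$$Y(R):=\sum_p\log\Big(1+\frac1{|R-|p||}\Big)\le LT^{-\kappa/4}.$$
If $H=0$, put $Y=0$. By Cauchy–Schwarz, $\int_{T^\kappa}^\infty Y\,dR/R\le CL\Lambda T^{-\kappa/2}$. So this condition also excludes measure $o(1)$.

By (b), the quantities $\partial^j(r-f\circ\tau)(\pm R)$, for $j\le J$, are at most $L^Ce^{-L}$ in modulus. Since $H=\mathcal D(r-f\circ\tau)$, for large $\Lambda$ we have
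$$|H(\pm R)|\le e^{-(1-\kappa)L},\qquad|\mathcal W(\pm R)|\le e^{-\mu(1-\kappa)L}.\tag{11}$$

*Step 3: branching prevents $H$ from staying small.* We claim that
$$\sup_{|t|=R}|H|>e^{-\kappa L}.\tag{12}$$

Solutions of (9) continue along all paths in $\mathbb C\setminus\mathcal Z$. Since $U$ is branched, there is a polygonal loop $\Gamma$ in this set that changes $f$. We base it at a real point $t_0$ to the right of $\mathcal Z$. Let $d_j$ be the change along $\Gamma$ of the solution $f(\cdot+2\pi ij)$. We measure $d_j$ in a fixed norm on the solution space at $t_0$.

Translation by $2\pi i$ acts invertibly on the solutions in the half-plane to the right of $\mathcal Z$. By Cayley–Hamilton, $(d_j)$ satisfies a linear recurrence of order $q$ that can be run backwards. As $d_0\ne0$, there is an integer $j$ with
$$|2\pi j-R|\le C,\qquad\|d_j\|\ge e^{-CR}.\tag{13}$$

Suppose (12) fails. For $\xi$ in a small fixed disc about $0$, consider the following path. It follows the upper semicircle from $R$ to the point $t_1$ with real part $t_0+\operatorname{Re}\xi$. It then runs vertically to $t_0+\xi+2\pi ij$ and traverses $\Gamma+\xi+2\pi ij$. The last two pieces form a set $\Gamma_\xi$ within a bounded distance $C_1$ of $iR$. If $H\not\equiv0$, then for $t\in\Gamma_\xi$,
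$$\log\Big|\frac{H(t)}{H(t_1)}\Big|\le\sum_{\text{zeros }p}\log\Big(1+\frac{2C_1}{|t_1-p|}\Big)+\sum_{\text{poles }p}\log\Big(1+\frac{2C_1}{\operatorname{dist}(p,\Gamma_\xi)}\Big).$$
The zeros, and the poles with $|p-iR|\ge3C_1$, contribute $O(Y(R))$. There are $O(Y(R))$ other poles. The term of each has bounded mean over $\xi$, because $\Gamma_\xi$ lies in the $\xi$-translate of a bounded number of fixed lines. By (c), some $\xi$ therefore gives $|H|\le e^{-\kappa L/2}$ along the whole path. For $H\equiv0$ this is trivial.

The path has length $O(R)$, and the coefficients of $\mathcal D$ are bounded on it. Continue $g=r-f\circ\tau$ along it. Gronwall's inequality for $\mathcal Dg=H$ gives
$$|\partial^mg|\le e^{CR-\kappa L/2}\qquad(0\le m<q).$$
The function $r$ is single-valued. Comparing these derivatives before and after the loop gives $\|d_j\|\le Ce^{CR-\kappa L/2}$. Since $R=o(L)$, this contradicts (13), and (12) follows.

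*Step 4: transfer from $H$ to $\mathcal W$.* By (11) and (12), $H$ is nonconstant. Define
$$v=H/\partial H,\qquad y_1=\partial v,\qquad y_{j+1}=v\,\partial y_j.$$
For $j\le J$, these rational functions have degree $O(M+L)$. The functions $X_j=v^j\partial^jH/H$ satisfy
$$X_0=1,\qquad X_{j+1}=(1-jy_1)X_j+v\,\partial X_j.$$
Thus $X_j$ is a polynomial in $y_1,\dots,y_{j-1}$ with constant term $1$.

Consider a point of the circle where $|v|,|y_1|,\dots,|y_J|\le\kappa'$. By (a),
$$\mathcal N_{ij}H=Hv^{-(\nu-q+i-j)}\Big(\binom{\nu+i}j+O(\kappa')\Big).$$
Successive row differences show that $\det\binom{\nu+i}j=1$. For a small fixed $\kappa'<1$, we therefore have
$$|\mathcal W|\ge\tfrac12|H|^\mu\tag{14}$$
at such a point.

Let $\mathcal B$ be the part of $|t|\le T$ where $|v|\le\kappa'$ but $|y_j|>\kappa'$ for some $j\le J$. We bound $|v|^{-1}$ on $\mathcal B$ according to the first such index:

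- If $|y_1|>\kappa'$, then $|v|^{-1}\le C|v'|^2/|v|$. The area integral of $|v'|^2/|v|$ over $\{|v|\le1\}$ is at most $2\pi\deg v$.
- If $|y_j|\le\kappa'<|y_{j+1}|$, then $|v|^{-1}\le|v|^{-2}\le C|y_j'|^2$. The area integral of $|y_j'|^2$ over $\{|y_j|\le1\}$ is at most $\pi\deg y_j$.

Hence $\iint_{\mathcal B}|v|^{-1}\le CL\Lambda$. After excluding further radii of logarithmic measure $O(\Lambda T^{-\kappa})$, we have
$$\int_{\mathcal B\cap\{|t|=R\}}|v|^{-1}\,|dt|\le\kappa L/4.$$
For large $\Lambda$, the remaining radii have logarithmic measure at least $(1-4\kappa)\Lambda$.

By (11) and (12), each remaining circle contains an arc on which $\log|H|$ stays in $[-2\kappa L,-\kappa L]$ and passes from one end of this interval to the other. On that arc, $\int|v|^{-1}|dt|\ge\kappa L/2$. The points with $|v|>\kappa'$ contribute at most $2\pi R/\kappa'=o(L)$. So (14) applies at some point of the arc, and there
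$$|\mathcal W|\ge e^{-3\mu\kappa L}.\tag{15}$$

*Step 5: length and area.* Let $\mathcal A$ be the set where
$$-\mu(1-\kappa)L<\log|\mathcal W|<-3\mu\kappa L.$$
This range has length $\ell=\mu(1-4\kappa)L$. By (11), (15) and conjugation symmetry, $\log|\mathcal W|$ crosses it at least four times on each remaining circle. Cauchy–Schwarz gives
$$16\ell^2\le2\pi R\int_{\mathcal A\cap\{|t|=R\}}|\mathcal W'/\mathcal W|^2\,|dt|.$$
On the other hand, $\iint_{\mathcal A}|\mathcal W'/\mathcal W|^2=2\pi\ell\deg\mathcal W$. Dividing by $R$ and integrating over the remaining radii yields
$$\deg\mathcal W\ge\frac{4\mu}{\pi^2}(1-4\kappa)^2L\Lambda.$$
By (10) and $\nu\le(1+\kappa)\mu$,
$$M\ge\frac{2(1-4\kappa)^2}{2+\kappa}\,\frac{L\Lambda}{\pi^2}-CL.$$
Let $\Lambda\to\infty$, and then $\kappa\to0$.

*Proof of the upper bound.* Fix $\kappa>0$, and choose $\theta<\pi/2$ with
$$\frac\theta\pi(1+\kappa)^2>\frac12+\kappa.\tag{16}$$
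Let $s_0\ge s_1\ge\cdots$ be the singular values of the compact Hankel form $\mathfrak h$ for this angle.

The Adamyan–Arov–Krein theorem provides a Hankel operator of rank at most $n$ within distance $s_n$ of $\mathfrak h$. By Kronecker's theorem, its kernel is $BH^2$ for a Blaschke product of degree at most $n$ [18, Chapters 1 and 4]. Thus $e(B)\le s_n$. By Lemma 1,
$$n+CL\ \text{atoms give a }C^k[-T,T]\text{ error of at most }C(s_n+e^{-L}).\tag{17}$$

Following Parfenov [17], we estimate products of the $s_j$. Let
$$\mathcal J:H^2(\Pi)\to L^2\big(\gamma_S,|(\zeta+i)^3f|\,|d\zeta|\big)$$
be the restriction map. The subspace $BH^2$ has codimension $\deg B$, so Lemma 2 gives
$$\log s_j(\mathcal J)\le C-\frac{\pi\theta j}{\Lambda+C}.$$
The operator of $\mathfrak h$ is the product of $\mathcal J$, a unimodular multiplier, and the transpose of $\mathcal J$. Horn's inequality $\prod_{j<n}s_j(PQ)\le\prod_{j<n}s_j(P)s_j(Q)$ [20] gives
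$$\sum_{j<n}\log s_j\le Cn-\frac{\pi\theta\,n(n-1)}{\Lambda+C}.\tag{18}$$

Put $n_*=L\Lambda/\pi^2$ and $n=\lceil(1+\kappa)n_*\rceil$. Suppose $s_n>e^{-L}$ along a sequence with $\Lambda\to\infty$. For fixed $0<x<x'\le1$, we eventually have
$$s_{\lfloor xn_*\rfloor}\ge e^{-x'L}.$$
Otherwise (17) would give $M_0(x'L-C,T)\le xn_*+CL$, contradicting the lower bound already proved. Since the $s_j$ decrease, Riemann sums give
$$\liminf\frac1{Ln_*}\sum_{j<n}\log s_j\ge-\int_0^{1+\kappa}\min\{x,1\}\,dx=-\Big(\frac12+\kappa\Big).$$
By (18), the upper limit of the same quantity is at most $-(\theta/\pi)(1+\kappa)^2$. This contradicts (16).

Thus $s_n\le e^{-L}$ for large $\Lambda$. Apply (17) with $L$ increased by a constant, and let $\kappa\to0$. ∎

### 2.5 Physical-space estimates and PDE consequences

Let $\Omega\subset\mathbb R^d$ be a bounded domain that meets the hyperplane $\boldsymbol n\cdot\boldsymbol x=s$. For $0<\delta\le1$, let $N_k(\eta,\delta)$ be the least $M$ for which some $g\in\mathcal V_M$ satisfies
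$$\sum_{j=0}^k\delta^j\|D^j(u_\delta-g)\|_{L^\infty(\Omega)}\le\eta.\tag{19}$$
For $k=2$, this is the norm in (2), with $\Omega$ in place of the patch. Write
$$L=\log(1/\eta),\qquad\Lambda_\delta=\log\min\{L,1/\delta\},\qquad N_k^*(\eta)=\sup_{0<\delta\le1}N_k(\eta,\delta).$$

**Theorem 4 (Whole-domain layer complexity).** *Let $k\ge0$ and $L\ge3$.*

1. *If $U$ is $\theta$-admissible, then $N_k(\eta,\delta)\le L\Lambda_\delta/(\pi\theta)+CL$. Atoms with normal $\boldsymbol n$ and location $s$ suffice.*
2. *Under the hypotheses of Theorem 2, as $\eta\to0$, we have $N_k^*(\eta)\asymp L$ if $\phi$ is rational, and $N_k^*(\eta)/L\to\infty$ otherwise. If $U$ is also branched, then $N_k(\eta,\delta)\asymp L\Lambda_\delta$ for large $\Lambda_\delta$.*
3. *Under the hypotheses of Theorem 3, formula (3) holds, and $N_k^*(\eta)\sim\pi^{-2}L\log L$.*

*Proof.* On $\Omega$, the stretched coordinate has modulus at most $C/\delta$. Composing a one-dimensional approximant with this coordinate gives
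$$N_k(\eta,\delta)\le M_k(L,C/\delta).$$
Conversely, $\Omega$ contains a segment $\boldsymbol x_0+\delta t\boldsymbol n$, $|t|\le c/\delta$, with $\boldsymbol n\cdot\boldsymbol x_0=s$. On this segment, an atom with any normal is a constant plus at most one one-dimensional atom. For small $\delta$, this gives
$$N_k(\eta,\delta)\ge M_0(L,c/\delta).$$
The claims follow from Theorems 1–3. ∎

**Remark 2.** Let $\mathcal L_\varepsilon=-\varepsilon\Delta+\boldsymbol b\cdot\nabla+c$ have bounded coefficients. For $k=2$ and $\delta=\varepsilon$, estimate (19) gives the global residual bound $\varepsilon\|\mathcal L_\varepsilon(u_\varepsilon-g)\|_{L^\infty(\Omega)}\le C\eta$.

If $U'=F(U)$, then (1) with $\delta=\varepsilon$ is a stationary viscous shock for
$$-\varepsilon\Delta u+\boldsymbol n\cdot\nabla F(u)=0.$$

**Corollary 1 (Viscous shocks).** *Let $F$ be a real polynomial of degree $p$. Let $U$ solve $U'=F(U)$ and connect two consecutive simple real zeros of $F$.*

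1. *If $p=2$, then $N_k^*(\eta)\asymp L$.*
2. *If $p\ge3$, then $N_k^*(\eta)\asymp L\log L$.*
3. *If $p\ge3$, all complex zeros $a_j$ of $F$ are simple, and all ratios $F'(a_i)/F'(a_j)$ are rational, then (3) holds.*

*Proof.* Let $u_\pm$ be the end states and $\lambda_\pm=|F'(u_\pm)|$. Integrating $dt=dU/F(U)$ shows that $e^{\mp\lambda_\pm t}$ is a holomorphic local coordinate at $U=u_\pm$. So $U'$ is a holomorphic function of this coordinate and vanishes at its origin. Hence $U$ is admissible for every angle, and Theorem 2 applies.

For $p=2$, the derivative is a scaled and shifted $\operatorname{sech}^2$, so $\phi$ is rational.

Let $p\ge3$. Continue $t=\int dU/F(U)$ along a path to infinity that avoids the zeros of $F$. This continues $U$ along the image path. Near infinity,
$$t=t_*+c_*U^{1-p}\big(1+O(1/U)\big),\qquad c_*\ne0.$$
One turn about $t_*$ multiplies the leading term of $U'=F(U)$ by $e^{-2\pi ip/(p-1)}\ne1$. So $U$ is branched.

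In case 3, choose $\lambda>0$ so that all $n_j=\lambda/F'(a_j)$ are integers. Partial fractions show that $e^{\lambda t}$ is a constant multiple of $\prod(U-a_j)^{n_j}$. Thus $U'$ is algebraic in $e^{\lambda t}$, and $U$ is holonomic. Theorem 4 gives all three claims. ∎

Case 3 includes $F(u)=u-u^p$ for every $p\ge3$. For example, $\tanh t$ costs $O(L)$ atoms on the whole domain, while $(1+e^{-2t})^{-1/2}$ costs $(\pi^{-2}+o(1))L\log L$. On a patch, both cost $O(L)$.

The same distinction occurs for linear equations.

**Corollary 2 (A turning-point layer).** *Let $\alpha>0$ and $U(t)=\int_0^t\cosh^{-\alpha}w\,dw$, so that $u(x)=U(x/\varepsilon)$ solves*
$$-\varepsilon u''-\alpha\tanh(x/\varepsilon)\,u'=0.$$
*If $\alpha$ is an integer, then $N_k^*(\eta)\asymp L$. Otherwise (3) holds.*

*Proof.* The profile is admissible for every angle. For integer $\alpha$, its derivative is rational in $e^{-t}$. Otherwise the derivative branches at $i\pi/2$ and satisfies $f'+\alpha\tanh(t)f=0$, which has the form (9). Apply Theorem 4. ∎

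## 3 Conclusion

Integrated Cauchy approximation of admissible flat layers is thickness-uniform on the whole domain, for every fixed number of scaled derivatives. The rate depends on the complex singularities of the profile. For derivatives that are analytic in an exponential, the geometric rate of [1] survives exactly in the rational case. For the branched holonomic profiles of Theorem 3, the optimal rate is $\exp(-(\pi^2+o(1))M/\log M)$.

These are best-approximation results. They do not address training, conditioning or curved layers. For polynomial fluxes of degree at least three that fall outside case 3 of Corollary 1, the order $L\log L$ is proved, but the leading constant remains open.
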